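# Near-Optimal Round Complexity of Federated Learning with Mirrored Control Variates under Worst-Case Unbiased Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized variance-reduced federated learning (FL) algorithms such as FedQVR use each upload twice: it moves the global model, and it updates the device's control variate. The server can therefore mirror every control variate. We determine how fast this design can be when the server is arbitrary. Consider $N$ equally weighted devices with $L$-smooth nonconvex losses and exact gradients, of which $m$ are sampled uniformly per round. The initial gap is $\Delta$, and the quantizers are independent and unbiased with relative variance $\omega>0$. In the worst case over the dimension and the quantizer, and for small $\epsilon$, reaching $\|\nabla f\|^2\le\epsilon$ takes

$$\frac{L\Delta}{\epsilon}\Big(1+\frac{\sqrt N+(\omega^{1/6}+\omega)N^{2/3}}{m}\Big)$$

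rounds, up to factors polylogarithmic in $N$. The result is tight up to constants when $\omega$ is bounded away from zero. The lower bound uses a quantizer with Gaussian error. It allows any number of local steps, under a step-size condition that covers the convergence theory of FedQVR. At constant $\omega$, the factor $N/m$ in that theory can thus be improved to $1+N^{2/3}/m$ by changing the server, and no further.

## I. Introduction

Federated learning in wireless edge networks must work with few active devices per round, few bits per upload, and local datasets that differ widely. Control variates address the data heterogeneity: each device keeps an estimate of its own gradient and reports only a correction to it [2], [3].

FedQVR, proposed by Wang, Xu, You, Shao and Quek [1], combines control variates with quantization and heterogeneous local updates (HLU). A device uploads one quantized vector and updates its control variate with that same vector. The server can then maintain the average control variate without a second transmission. We call such control variates *mirrored*, since they are functions of what the server has received.

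The analysis in [1] leaves two questions. First, it requires a proximal parameter of order at least $LN/m$, so it gives at best order $(N/m)L\Delta/\epsilon$ rounds. Methods that upload differences of gradients at two models replace $N$ by $\sqrt N$ [4], [8]. Can a better server do the same with the devices of FedQVR?

Second, the variant FedQVR-E spends radio resources on additional quantization bits. Over the range $0\le\omega\le1$ treated in [1], however, the convergence bound changes only by constants. How much can more accurate quantization gain?

Answering these questions requires a lower bound against every way of processing the uploads. A server may store them, compare uploads from the same device, and broadcast probing points unrelated to its current model.

### A. Contributions

Throughout, gradients are exact and the dimension may be arbitrarily large.

- **A lower bound for every server.** For an unbiased quantizer with Gaussian error, every mirrored protocol needs $\Omega\big((1+\omega N^{2/3}/m)L\Delta/\epsilon\big)$ rounds. The server may be randomized and have unlimited memory and downlink. Devices may take any number of FedQVR steps, subject to the step-size condition (3).
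- **The value of accurate quantization.** For $\omega\le1$, the term $\omega N^{2/3}$ can be replaced by $(\sqrt N+\omega^{1/6}N^{2/3})/\log N$. Up to logarithms, the $\sqrt N$ dependence is therefore unavailable until $\omega$ falls to $1/N$.
- **Matching algorithms.** We give servers that attain these bounds for every unbiased quantizer, up to a start-up cost and, for small $\omega$, logarithmic factors. They use one broadcast model per round and one local step.

**Synopsis:** Section II reviews earlier work and Section III defines the model. Section IV presents the hard instance and the lower bound. Section V gives the matching servers, and Section VI concludes. All proofs are in the supplementary materials.

## II. Related Works

**Compressed FL with control variates:** Quantizing the difference from a learned shift goes back to DIANA [3]. SCALLION [5] and FedQVR [1] combine it with local steps and device sampling. Among methods of this type, the best dependence on $N$ that we know is that of COFIG [4], whose sampling factor is $((1+\omega)N^{2/3}+(1+\omega)^{3/2}\sqrt N)/m$. We show that its first term is unavoidable for $\omega\ge1$ and that its second can be removed. Without quantization, SCAFFOLD-M [6] has the factor $N^{2/3}/m$. MARINA [7], FRECON [4] and DASHA-PP [8] compress differences of gradients at two models and lie outside our class. The last two have the factor $(1+\omega)\sqrt N/m$.

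**Lower bounds:** Huang et al. [9] prove a nonconvex lower bound with factor $1+\omega$, using compressors that share randomness across devices. He et al. [10] treat independent compressors and convex losses. Peng et al. [11] prove that nonconvex finite sums need $\Omega(\sqrt N L\Delta/\epsilon)$ gradients under individual smoothness. With one gradient per visit, this gives the factor $\sqrt N/m$, the strongest earlier bound we know for our setting. Tovmasyan et al. [14] prove lower bounds for SCAFFOLD itself on convex problems. To our knowledge, no $N^{2/3}$ lower bound was known for a class with unrestricted servers.

**Proof techniques:** Randomly rotated chains come from [12], [13], and charging an information cost to each stage appears in [11]. Lemma 2 is related to overlap bounds for planted directions [15] and to Gaussian conditioning [16]. Our algorithms use normalized steps as in [17], nested reference points as in [18], and the binary-tree summation of [19].

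## III. System Model and Problem Formulation

### A. Federated learning

An edge server and $N\ge2$ devices seek a stationary point of

$$f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad\theta\in\mathbb R^d. \tag{1}$$

**Assumption 1.** Each $f_i$ is bounded below and $L$-smooth, and $f(0)-\inf f\le\Delta$. Devices compute exact gradients.

In each round, $m\le N$ devices are drawn uniformly without replacement, independently of the past. Each appearance of a device is a *visit*. A protocol *succeeds* if its output satisfies $\|\nabla f(\hat\theta)\|^2\le\epsilon$. Logarithms are to base two.

### B. Quantized transmission

**Assumption 2.** Each call of the quantizer uses independent randomness, and

$$\mathbb E\,\mathcal Q(z)=z,\qquad \mathbb E\|\mathcal Q(z)-z\|^2\le\omega\|z\|^2.$$

For $\omega\le1$, this is the condition used in [1]. Our lower bound uses

$$\mathcal Q_\omega(z)=z+\sqrt\omega\,\|z\|\,\xi,\qquad\xi\sim\mathcal N(0,I_d/d).$$

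Remark 3 gives a version with finitely many bits per coordinate.

### C. Review of FedQVR and mirrored protocols

Given a model $\theta^0$ and a control variate $c$, a FedQVR device runs

$$\theta^{e+1}=\frac{\theta^e-\eta(\nabla f_i(\theta^e)-c)+\gamma\eta\,\theta^0}{1+\gamma\eta},\qquad e=0,\dots,E-1. \tag{2}$$

Put $\widetilde E=\sum_{e=1}^E(1+\gamma\eta)^{-e}$.

**Definition 1.** In a *mirrored protocol*, the server gives each sampled device an instruction $(\theta^0,c,c',E,\eta,\gamma)$ with $E\ge1$ and

$$\gamma\ge0,\qquad 0<\eta\le1/L,\qquad\eta\widetilde E\le1/(2L). \tag{3}$$

The device runs (2) and uploads

$$Y=\mathcal Q(z),\qquad z=\frac{\theta^0-\theta^E}{\eta\widetilde E}-c'. \tag{4}$$

The instructions and the output are arbitrary measurable functions of the uploads from earlier rounds, the identities of the sampled devices, and the server's randomness.

FedQVR has $c'=0$. Up to a known scaling of the upload, it updates its control variate by $c_i\leftarrow c_i+aY$. Thus $c_i$ is known to the server and can be treated as part of the instruction. The conditions of [1, Theorem 1] imply $\gamma\ge8L$ and $\gamma\eta\widetilde E\le1/2$. These give $\gamma\eta\le1$ and hence (3).

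When $E=1$ and $c'=0$, the upload is $\mathcal Q(\nabla f_i(\theta^0)-c_i)$, as in DIANA.

## IV. Proposed Hard Instance and Its Theoretical Analysis

### A. Instance development

The average loss decreases along a path of $T$ orthogonal *edges*. Each edge appears only after the server has learned a hidden *key* direction. A few edges are long, and crossing one switches on large device-specific gradients, which we call *masks*. The masks cancel in the average, but they enter the quantizer and raise its error while the next keys are being learned.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put $\Gamma(z)=\Psi(2-z)$. Fix a smooth $\phi$ with $0\le\phi'\le1$, with $\phi(z)=z$ for $|z|\le2$, and with $\phi'(z)=0$ for $|z|\ge3$. The constants $r_0,\Lambda$ and the radius $\rho$ below are chosen in the proof of Lemma 1.

*Scales.* Given integers $T\ge1$ and $\ell_0\ge J\ge1$, set

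$$\ell_j=2^j\ell_0,\quad A_j=r_0\ell_j/J\quad(0\le j<J),\qquad a_p=\max\big(\{1\}\cup\{A_j:\ell_j\mid p\}\big)\quad(1\le p\le T).$$

A *level-$j$ block* is a set of integers $[q,q+\ell_j)\cap[0,T)$, where $0\le q<T$ and $\ell_j\mid q$.

*Groups.* Split the devices into pairs with coefficients $\alpha_i=1,-1$. If $N$ is odd, use one triple with coefficients $1,1,-2$.

*Directions.* Let $V$ have orthonormal columns consisting of:

- edges $v_1,\dots,v_T$ and keys $k_0,\dots,k_{T-1}$;
- a mask $w_{G,j,q}$ for every group $G$ and every level-$j$ block starting at $q$;
- one further direction $o$.

Write $u_p=\langle v_p,x\rangle$ and $y_p=\langle k_p,x\rangle$. For a coefficient vector $\mu$, let $\mu[w]$ be its entry for column $w$.

*Losses.* Define $h_p$ by $h_p(0)=0$ and

$$h_p'(u)=(u+2\Lambda)\,\Psi(4|u|)\,\Psi(2+u/\Lambda)\,\Psi(2-u/a_p).$$

With $D_p=\big(\sum_{l=1}^p(a_l-u_l)_+^2\big)^{1/2}$, let

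$$\begin{aligned}
F_0(x)&=\tfrac12\|x\|^2-\sum_{p=1}^T h_p(u_p),\\
H(x)&=\sum_{p=0}^{T-1}\Psi(1-D_p)\,\Gamma(5|u_{p+1}|)\,\big[3\phi(y_p)+2(1+u_{p+1})\Psi(y_p)\big],\\
P(x)&=\sum_{p=1}^T h_p(u_p)+\Gamma\big(\|\nabla F_0(x)\|/r_0\big)H(x),\\
U_G(x)&=\sum_{j,q}A_j^2\,\Psi(u_q/A_j)\,\phi\big(\langle w_{G,j,q},x\rangle/A_j\big).
\end{aligned}$$

For $q=0$, the factor $\Psi(u_q/A_j)$ is read as $1$. Device $i\in G$ has the loss

$$f_i(x)=\tfrac12\|x\|^2+\alpha_i\langle o,x\rangle-\Gamma(\|x\|/\rho)\big[P(x)-\alpha_iU_G(x)\big]. \tag{5}$$

**Lemma 1.** There are absolute constants $C_1,\Lambda,r_0\ge1$ and $L_0\ge24C_1$, and a radius $\rho$ independent of $d$ and $V$, such that the following hold.

1. Each $f_i$ is bounded below and $L_0$-smooth, and $f(0)-\inf f\le L_0T$.
2. If $\|\nabla f(x)\|\le1$, then $\|x\|\le\rho$ and $u_T\ge1$.
3. We have $\nabla f_i(x)=\lambda(x)x+V\pi(x)$ with a scalar $|\lambda|\le L_0/2$. Both $\|\pi(x)\|$ and $\|\nabla f_i(x)-x\|$ are bounded independently of $x,d,V$. Moreover, $\pi[o]=\alpha_i$, and all other entries vanish when $\|x\|\ge2\rho$.
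4. Suppose $p\ge1$ and $|u_p|<1/8$. Then $\pi$ vanishes on $k_p$ and on all masks $w_{G,j,p}$, where these exist. Also, $\pi[v_p]\ne0$ only if $y_{p-1}\ge1/2$ and $\|\nabla F_0(x)\|\le2r_0$.
5. The vector $\pi$ vanishes on the masks of groups not containing $i$. If $w$ is the mask of $i$'s group for the level-$j$ block containing $p$, then
$$|\pi[k_p]|\le\frac{C_1}{A_j}\cdot\frac{\pi[w]}{\alpha_i}\le C_1.$$

By the last property, the server cannot observe a key without also receiving the masks, even after it has learned their approximate directions.

### B. Information carried by quantized uploads

The next lemma limits how well any server can approximate the hidden directions.

**Lemma 2.** Fix integers $n,M,k$ and numbers $C,\omega,\underline\sigma>0$ and $\delta\in(0,1)$. Let $V\in\mathbb R^{d\times n}$ be uniformly random with orthonormal columns. For $0\le t\le M$, let $S_t$ be a subspace of dimension at most $k$ determined by $Y_1,\dots,Y_t$. Suppose that

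$$Y_t=\mathcal Q_\omega(z_t),\qquad z_t=V\mu_t+s_t,\qquad s_t\in S_{t-1},$$

where $\mu_t,s_t$ are functions of $V$ and the earlier uploads. Suppose also that $\|\mu_t\|\le C$ and $\|z_t-\bar z_t\|\le C$, for some $\bar z_t\in S_{t-1}$ determined by the earlier uploads alone. Define

$$\sigma_t=\sqrt\omega\|z_t\|,\qquad \mathcal I_t(\beta)=\|\beta\|^2+\sum_{l\le t}\frac{\langle\mu_l,\beta\rangle^2}{\sigma_l^2}.$$

As $d\to\infty$, the following holds with probability $1-o(1)$, uniformly over all such processes. For every $t$ with $\sigma_1,\dots,\sigma_t\ge\underline\sigma$,

$$\|V\mu+s\|^2\ge(1-\delta)\frac{\langle\mu,\beta\rangle^2}{\mathcal I_t(\beta)}\qquad\text{for all }\mu\in\mathbb R^n,\ \beta\ne0,\ s\in S_t. \tag{6}$$

We use (6) in two ways. It bounds the error of every control variate from below, and it shows that finding a key requires a fixed increase of $\mathcal I_t$.

### C. Round complexity analysis

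**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $1\le m\le N$, $\omega>0$ and $0<\epsilon\le cL\Delta$. Let $d$ be sufficiently large in terms of these parameters. If an $R$-round mirrored protocol with quantizer $\mathcal Q_\omega$ succeeds with probability at least $1/2$ on every instance satisfying Assumption 1, then

$$R\ge c\,\frac{L\Delta}{\epsilon}\left(1+\frac{\omega N^{2/3}}m+\frac{\sqrt N+\omega^{1/6}N^{2/3}}{m\log N}\right). \tag{7}$$

The hard instances satisfy $\|\nabla f_i(0)\|^2=O(N^2\epsilon)$.

**Remark 1.** Apply Markov's inequality to a randomly chosen iterate. This shows that (7) also holds, with another constant, for the criterion $R^{-1}\sum_r\mathbb E\|\nabla f(\theta^r)\|^2\le\epsilon$ used in [1]. Theorem 1 therefore limits every improvement of [1, Theorem 1] that keeps its assumptions and uses devices satisfying Definition 1.

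**Remark 2.** For $\omega\ge1$ and $m\le\omega\sqrt N$, the bound exceeds the rate of DASHA-PP [8] by a factor of order $N^{1/6}$. Under full participation, it gives the factor $1+\omega/N^{1/3}$, whereas MARINA [7] achieves $1+\omega/\sqrt N$. No server can close these gaps for the quantizer $\mathcal Q_\omega$.

## V. An Enhanced Edge Server

Devices now start from $c_i=0$, upload $Y_i=\mathcal Q(\nabla f_i(x)-c_i)$ at the broadcast point $x$, and set $c_i\leftarrow c_i+aY_i$. The server specifies $a$ and maintains $\bar c=N^{-1}\sum_ic_i$. Estimates use the value of $\bar c$ before the corresponding update. The server knows $L,\Delta,\omega$ and a bound

$$\zeta^2\ge\frac1N\sum_i\|\nabla f_i(0)\|^2.$$

Rescale so that $L=1$ and $\sqrt\epsilon=30$. Both servers take $\lceil\Delta\rceil$ steps

$$x_{k+1}=x_k-\hat g_k/\|\hat g_k\|,\qquad x_0=0, \tag{8}$$

staying in place if $\hat g_k=0$. They output a uniformly chosen $x_k$ with $k<\lceil\Delta\rceil$. They differ in how they form $\hat g_k$.

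### 1) Coarse quantization

**Algorithm 1.** Use $a=1/(1+\omega)$ throughout.

1. Warm up by broadcasting $0$ for $\lceil(1+\omega)(N/m)\log(2+\zeta^2)\rceil$ rounds.
2. At step $k$, broadcast $x_k$ for $h=\lceil4(1+\omega)N^{2/3}/m\rceil$ rounds.
3. Let $\hat g_k$ be the average of $\bar c+m^{-1}\sum_iY_i$ over those rounds.

### 2) Fine quantization

When $\omega$ is small, the server gains by storing uploads and subtracting two uploads of the same device.

The following heuristic explains the exponent $1/6$. At $b$ visits per step, a control variate is about $N/b$ steps old, so quantization errors have size $D\approx\sqrt\omega N/b$. Each step needs about $D^2$ pairs of uploads made at most $D$ steps apart. Sampling supplies about $b^2D/N$ such pairs, which gives $b^3\approx\sqrt\omega N^2$.

Let $1/N\le\omega\le\omega_0$, where $\omega_0$ is a small absolute constant. Set

$$D=\lceil(\omega N)^{1/3}\rceil,\qquad p_o=\sqrt{50D^3/N},\qquad p_c=p_o/D,\qquad q=p_op_c/2.$$

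Let $K$ be the largest number of the form $2^jD$, with $j\ge0$ an integer, such that

$$K\le\tfrac1{16}\min\big\{N^{1/3}\omega^{-1/6},\ \sqrt{N/\log N}\big\}.$$

A *$p$-collection at $x$* draws $Z\sim\mathrm{Bin}(N,p)$ and broadcasts $x$ until $Z$ distinct devices have appeared. The devices in each round are ordered at random. Each of the first $Z$ distinct devices supplies one observation $g_i(x)=c_i+Y_i$.

**Algorithm 2.** Group the steps into cycles of length $K$. Every $D$-th iterate of a cycle is a *hub*, denoted $\bar x_0,\bar x_1,\dots$. Use $a=0$ except in a refresh. Warm up with $\lceil3\log(2+\zeta^2)\rceil$ refreshes at $0$.

1. **Refresh.** At $\bar x_0$, make a $\frac12$-collection and set $\hat h_0=\bar c+\frac2N\sum_iY_i$. The collected devices use $a=1/2$.
2. **Link.** At hub $n\ge1$, let $2^j$ be the largest power of two dividing $n$, and let $p=2^jD\sqrt{3\log N/N}$. Make fresh $p$-collections at $\bar x_n$ and at $\bar x_{n-2^j}$. Summing over devices in both, set
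$$\hat h_n=\hat h_{n-2^j}+\frac1{p^2N}\sum_i\big(g_i(\bar x_n)-g_i(\bar x_{n-2^j})\big).$$
3. **Pair.** Make a further $p_o$-collection $O$ at each hub $\bar x_n$. At the $l$-th iterate $x$ from that hub, $0\le l<D$, make a $p_c$-collection. Accept each of its members that lies in $O$ independently with probability $q/(p_c\varpi)$. Here $\varpi=1$ if the device was already accepted for this hub, and $\varpi=1-(1-p_o)(1-q)^{-l}$ otherwise. Use
$$\hat g=\hat h_n+\frac1{qN}\sum_{i\text{ accepted}}\big(g_i(x)-g_i(\bar x_n)\big).$$

The acceptance rule makes the accepted sets independent across steps, although they share the collection $O$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\epsilon\le L\Delta$. Replace $\omega$ by $\max\{\omega,1/N\}$ in the algorithm parameters. Use Algorithm 2 if this value is at most $\omega_0$, and Algorithm 1 otherwise. In every dimension, the protocol succeeds with probability at least $1/2$ within

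$$O\!\left(\frac{(1+\omega)N}m\log\Big(2+\frac{\zeta^2}\epsilon\Big)+\frac{L\Delta}\epsilon\Big(1+\frac{(\omega^{1/6}+\omega)N^{2/3}+\sqrt N\log^{3/2}N}m\Big)\right) \tag{9}$$

rounds.

As $\epsilon\to0$, the first term of (9) is of lower order, and the instances of Theorem 1 satisfy any fixed bound $\zeta>0$. This gives the following corollary.

**Corollary 1.** Fix $N,m$ and positive $\omega,L,\Delta,\zeta$. For all sufficiently small $\epsilon$, the optimal round complexity of mirrored protocols, in the worst case over dimensions, losses and quantizers, is

$$\widetilde\Theta\!\left(\frac{L\Delta}\epsilon\Big(1+\frac{\sqrt N+(\omega^{1/6}+\omega)N^{2/3}}m\Big)\right).$$

Here $\widetilde\Theta$ hides only absolute constants and powers of $\log N$. If $\omega$ is at least a fixed positive constant, the complexity is $\Theta\big((1+\omega N^{2/3}/m)L\Delta/\epsilon\big)$.

**Remark 3.** For $\omega\le1$, compute $y=\mathcal Q_\omega(z)$ and round it stochastically to the grid of spacing $\sqrt{\omega/d}\,\|y\|$. The result is unbiased with relative variance at most $2\omega$. Its integer coordinate vector has norm at most $\sqrt d(1+\omega^{-1/2})$. It therefore takes $B=\frac12\log(1/\omega)+O(1)$ bits per coordinate, plus one real scale.

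The server can simulate this rounding from $y$, so both theorems apply. Up to logarithms, the sampling factor for this quantizer is $(2^{-B/3}N^{2/3}+\sqrt N)/m$. Additional bits thus reduce this factor exponentially until $B\approx\frac12\log N$, provided that the server exploits them.

## VI. Conclusion

We have determined the round complexity of mirrored control variates under worst-case unbiased quantization, up to logarithmic factors and a start-up cost. At constant quantization accuracy, the dependence on the number of devices is $N^{2/3}$ for the best server, and admissible local steps do not change it. Finer quantization reduces it as $\omega^{1/6}N^{2/3}$ until it reaches $\sqrt N$.

The lower bound needs a very large dimension, which we have not quantified. It concerns Gaussian-error quantizers and does not settle the min–max rounding rule used in the experiments of [1]. That case, local step sizes beyond (3), and the logarithmic gap for small $\omega$ remain open.

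# Supplementary Materials

## VII. Proof of Lemma 1

**Constants.** Term $p$ of $H$ is supported where $|u_{p+1}|\le0.3$. Every later term is supported where $u_{p+1}\ge a_{p+1}-1/2\ge1/2$. Hence at most one term is nonzero near any point.

The function $D_p^2$ is a squared distance to a convex set. Its gradient is $2$-Lipschitz and has norm $2D_p$. Also, $\Psi(1-\sqrt z)$ is smooth and locally constant outside $[1/16,1/4]$. It follows that $|H|$, $\|\nabla H\|$ and the Lipschitz constant of $\nabla H$ are bounded by an absolute constant $C_1\ge1$.

Set $\Lambda=C_1+3$. The function $h_p$ vanishes on $[-1/8,1/8]$. Its derivative is nonnegative and compactly supported, and $h_p'',h_p'''$ are bounded by absolute constants. Moreover,

$$h_p(u)\le\tfrac12u^2+3\Lambda a_p\ \text{ for all }u,\qquad h_p'(u)\ge u+\Lambda\ \text{ if }u\le a_p\text{ and }|u|\ge\tfrac14. \tag{10}$$

Since $F_0$ is separable in orthonormal coordinates, its second and third derivatives have absolutely bounded operator norms. Choose an absolute $r_0\ge\Lambda$ so large that the gradient of $\Gamma(\|\nabla F_0\|/r_0)$ has norm at most $1/C_1$. Then $P$ is $O(1)$-smooth.

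For fixed $q$, the transition intervals $[A_j/2,3A_j/4]$ are disjoint. In the coordinates $V^\top x$, the Hessian of $U_G$ therefore splits into blocks of size at most two with bounded entries. So $U_G$ is $O(1)$-smooth.

The functions $P,U_G$ and their gradients are bounded independently of $d$ and $V$. Take $\rho$ to be a sufficiently large multiple of one plus these bounds. The outer cutoff in (5) then adds $O(1)$ to the smoothness constant, and $\|\nabla f(x)\|>1$ whenever $\|x\|\ge\rho$.

**Part 1.** Each $f_i$ is bounded below because of its quadratic term. The coefficients $\alpha_i$ sum to zero in each group, so $f=\frac12\|x\|^2-\Gamma(\|x\|/\rho)P$. We have $f(0)=0$, and (10) gives $f\ge-3\Lambda\sum_pa_p-C_1$. Finally,

$$\sum_pa_p\le T+\sum_jTA_j/\ell_j=(1+r_0)T.$$

**Part 2.** Suppose $\|\nabla f(x)\|\le1$. Then $\|x\|<\rho$ and $\|\nabla F_0(x)\|\le C_1+2<\Lambda\le r_0$. Thus $f=F_0-H$ near $x$.

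Suppose some $u_l<a_l$, and let $p+1$ be the first such index. By (10), $|u_{p+1}|<1/4$. Hence $H=3\phi(y_p)+2(1+u_{p+1})\Psi(y_p)$ near $x$. If $y_p\le1$, then

$$\langle k_p,\nabla f\rangle\le y_p-3\phi'(y_p)\le-2.$$

If $y_p>1$, then $\langle v_{p+1},\nabla f\rangle\le1/4-2$. Both cases contradict $\|\nabla f(x)\|\le1$, so $u_T\ge a_T\ge1$.

**Part 3.** We have

$$\|\nabla F_0\|^2=\|x\|^2-\sum_p\big(2u_ph_p'(u_p)-h_p'(u_p)^2\big).$$

This expresses $f_i$ as a function of $\frac12\|x\|^2$ and $V^\top x$. Let $\lambda$ and $\pi$ be the corresponding partial derivatives. The claims follow from the bounds above, with $L_0$ a large enough absolute constant.

**Part 4.** If $|u_p|<1/8$, then $h_p$, the terms of $H$ with index at least $p$, and the mask terms with $q=p$ all vanish nearby. The only remaining dependence on $u_p$ is through $2(1+u_p)\Psi(y_{p-1})$, which carries the factor $\Gamma(\|\nabla F_0\|/r_0)$.

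**Part 5.** For $w=w_{G,j,q}$ and $i\in G$,

$$\pi[w]/\alpha_i=\Gamma(\|x\|/\rho)\,A_j\,\Psi(u_q/A_j)\,\phi'(\langle w,x\rangle/A_j)\in[0,A_j].$$

Also, $|\pi[k_p]|\le C_1\Gamma(\|x\|/\rho)$. Suppose $\pi[k_p]\ne0$. Then $D_p<1/2$, so $u_q\ge A_j-1/2\ge3A_j/4$ if $q\ge1$. Furthermore,

$$|\langle w,x\rangle|=|\langle w,\nabla F_0\rangle|\le2r_0\le2A_j.$$

The factors $\Psi$ and $\phi'$ therefore equal one, which proves the inequality. ∎

## VIII. Proof of Lemma 2

It suffices to treat a fixed $t$. Write $V=Z(Z^\top Z)^{-1/2}$, where $Z$ has independent $\mathcal N(0,1/d)$ entries. Constants in this proof may depend on the fixed parameters, but not on $d$ or on the mesh $\varrho$ below.

**Reference experiments.** Suppose first that the uploads are generated by

$$Y_l=Z\mu_l'+s_l'+\sigma_l'\xi_l,$$

where $\mu_l',s_l'$ and $\sigma_l'>0$ depend only on earlier uploads. Completing the square shows that, given $Y_1,\dots,Y_t$,

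$$Z=\widehat Z+\widetilde Z\,\Sigma^{1/2},\qquad\Sigma^{-1}=I+\sum_{l\le t}\mu_l'\mu_l'^\top/\sigma_l'^2.$$

Here $\widehat Z$ is determined by the uploads, and $\widetilde Z$ has independent $\mathcal N(0,1/d)$ entries.

Project onto the orthogonal complement of $S_t+\operatorname{range}\widehat Z$, which has codimension at most $k+n$. A standard $d'\times n$ Gaussian matrix has least singular value below $\sqrt{d'}-\sqrt n-z$ with probability at most $e^{-z^2/2}$ [20]. Hence, for large $d$,

$$\|Z\mu+s\|\ge(1-\delta/8)\|\Sigma^{1/2}\mu\|\qquad\text{for all }\mu\text{ and all }s\in S_t, \tag{11}$$

except with probability $e^{-c_\delta d}$, where $c_\delta>0$.

**Comparison.** In the actual process, consider the following data for $l\le t$:

- the vector $\mu_l$;
- the coordinates of $s_l-\bar z_l$ in an orthonormal basis of $S_{l-1}$;
- the number $\sigma_l-\sqrt\omega\|\bar z_l\|$.

These data lie in a bounded finite-dimensional set independent of $d$. Take a finite $\varrho$-net of this set. Each net point defines a reference experiment: recover $\mu_l',s_l',\sigma_l'$ from it and the earlier uploads, and raise $\sigma_l'$ to $\underline\sigma$ if necessary.

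Consider outcomes $(Z,Y_1,\dots,Y_t)$ whose data lie within $\varrho$ of a given net point and which satisfy

$$\|Z-V\|\le\varrho,\qquad\sigma_l\ge\underline\sigma,\qquad\|Y_l-z_l\|\le2\sigma_l\quad(l\le t).$$

On these outcomes, $z_l'=Z\mu_l'+s_l'$ and $\sigma_l'$ differ from $z_l$ and $\sigma_l$ by $O(\varrho)$. The natural logarithm of the ratio of the actual density to the reference density is therefore

$$d\sum_{l\le t}\left(\ln\frac{\sigma_l'}{\sigma_l}+\frac{\|Y_l-z_l'\|^2}{2\sigma_l'^2}-\frac{\|Y_l-z_l\|^2}{2\sigma_l^2}\right)\le C'\varrho d.$$

Choose $\varrho<c_\delta/(2C')$. The actual probability of such an outcome violating (11) is at most $e^{-c_\delta d/2}$. Summing over the net gives $o(1)$. The events $\|Z-V\|>\varrho$ and $\|\xi_l\|>2$ also have probability $o(1)$.

**Conclusion.** Let $I_t$ be the matrix of the quadratic form $\mathcal I_t$. On the remaining outcomes with all $\sigma_l\ge\underline\sigma$, we have $\|I_t-\Sigma^{-1}\|=O(\varrho)$. Both matrices lie between $I$ and a constant multiple of $I$.

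For small enough $\varrho$, (11) and $\|Z-V\|\le\varrho$ thus give

$$\|V\mu+s\|^2\ge(1-\delta)\,\mu^\top I_t^{-1}\mu.$$

The Cauchy–Schwarz inequality yields (6). ∎

## IX. Proof of Theorem 1

### A. Proof outline

We first put the local updates into the form required by Lemma 2. On the event (6), a deterministic argument shows that keys are found in order and that each requires a fixed amount of information. We then bound the information in a visit by the number of recent visits from its group, and average over the sampling.

We work with $L=L_0$ and $\epsilon=1$. The general case follows by replacing $f_i(x)$ with

$$\frac{L_0\epsilon}{L}\,f_i\Big(\frac{Lx}{L_0\sqrt\epsilon}\Big),\qquad T=\Big\lfloor\frac{L\Delta}{L_0^2\epsilon}\Big\rfloor.$$

This rescaling preserves (3) and the quantizer.

### B. Key lemmas

**Lemma 3.** Under (3), each local iterate has the form

$$\theta^e=s^e-V\sum_{l<e}\nu_{e,l}\,\pi(\theta^l),\qquad s^e\in\operatorname{span}(\theta^0,c),\quad\nu_{e,l}\ge0,\quad\sum_l\nu_{e,l}\le1/L_0.$$

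The quantizer input is $z=V\mu+s$, with $s\in\operatorname{span}(\theta^0,c,c')$. Here $\mu$ is a nonnegative combination of the vectors $\pi(\theta^l)$ with total weight in $[1/2,3/2]$. If $\bar z$ is the input produced by the same instruction for the loss $\frac12\|x\|^2$, then $\|z-\bar z\|\le\sup_x\|\nabla f_i(x)-x\|$.

**Proof:** Substitute Lemma 1(3) into (2). Each step multiplies the old weights by $(1-\eta\lambda)/(1+\gamma\eta)\ge0$ and adds the weight $\eta/(1+\gamma\eta)$. The total weight satisfies

$$\bar\nu_{e+1}=\frac{\bar\nu_e+\eta(1-\lambda\bar\nu_e)}{1+\gamma\eta}.$$

While $\bar\nu_e\le1/L_0$, the factor $1-\lambda\bar\nu_e$ lies in $[1/2,3/2]$. Induction and (3) give

$$\bar\nu_e\le\tfrac32\eta\widetilde E\le1/L_0,\qquad\bar\nu_E\ge\tfrac12\eta\widetilde E.$$

For the last claim, subtract the recursions for the two losses. Their difference is multiplied by $(1-\eta)/(1+\gamma\eta)$ at each step. It also receives a term of norm at most $\eta\sup_x\|\nabla f_i(x)-x\|/(1+\gamma\eta)$. Summing proves the bound. ∎

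Draw $V$ uniformly, order each round at random, and number the visits $1,\dots,M$, where $M=mR$. Condition for now on the entire sampling sequence and the server's randomness.

Let $S_t$ be the span of the vectors in all instructions issued before upload $t+1$ is received. Include the output in $S_M$. Lemma 3 verifies the hypotheses of Lemma 2. Apply that lemma with

$$\kappa=1+2/\omega,\qquad\underline\sigma^2=\omega\kappa^{-M}/8.$$

Put $\tau=1/(8r_0^2)$, and choose $\delta\le\tau/16$ so that $\sqrt\delta\,(2\rho+\sup\|\pi\|)<1/8$. We work on the event given by Lemma 2. We identify each column of $V$ with its unit coefficient vector when it appears in $\mathcal I_t$.

For any column $w$, applying (6) at time $t-1$ to $z_t$ gives

$$\sigma_t^2\ge\frac{\omega\,\mu_t[w]^2}{2\,\mathcal I_{t-1}(w)},\qquad\text{and hence}\qquad\mathcal I_t(w)\le\kappa\,\mathcal I_{t-1}(w). \tag{12}$$

Since $|\mu_t[o]|\ge1/2$, induction with $w=o$ shows that $\sigma_t\ge\underline\sigma$ for all $t$. So (6) and (12) hold throughout. Note also that $\mathcal I_t(w)=\mathcal I_{t-1}(w)$ when $\mu_t[w]=0$.

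Set $t_0=1$. For $p\ge1$, let $t_p$ be the first visit in which a local gradient has $\pi[v_p]\ne0$, with $t_p=\infty$ if there is none.

**Lemma 4.** Before visit $t_p$, every $\mu_t$ vanishes on $k_p$ and on the masks of blocks starting at $p$. Success requires $t_T\le M$.

**Proof:** The first claim is empty for $p=0$. For $p\ge1$ and $t<t_p$, we have $\mathcal I_t(v_p)=1$. By (6), the squared distance from $v_p$ to $S_t$ is at least $1-\delta$. Thus $|\langle v_p,s\rangle|\le\sqrt\delta\|s\|$ for all $s\in S_t$.

Consider any local iterate up to and including the first with $\pi[v_p]\ne0$. By Lemma 3, it equals $s+V\mu$ with $\mu[v_p]=0$. If its norm is at most $2\rho$, then $\|s\|\le2\rho+\sup\|\pi\|$, and so

$$|u_p|<1/8. \tag{13}$$

Lemma 1(3)–(4) proves the first claim. If $t_T=\infty$, an output of norm at most $\rho$ likewise has $|u_T|<1/8$. Lemma 1(2) then excludes success. ∎

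Call $\beta$ a *test vector for $p$* if it satisfies the following conditions:

- $\beta[k_p]=1$;
- its other nonzero entries lie on masks of blocks containing $p$, with at most one mask per group;
- each entry on a level-$j$ mask has absolute value at most $C_1/A_j$.

**Lemma 5.** Suppose $t<t_{p+1}\le M$, and $S_t$ contains the instruction vectors of visit $t_{p+1}$. Then every test vector for $p$ satisfies $\mathcal I_t(\beta)\ge1+\tau/8$.

**Proof:** Let $x=s+V\mu$ be the first local iterate with $\pi[v_{p+1}]\ne0$. By (13) and Lemma 1(4), $y_p\ge1/2$ and $\|\nabla F_0(x)\|\le2r_0$. Therefore

$$\|k_p-\tau\nabla F_0(x)\|^2\le1-\tau+4r_0^2\tau^2=1-\tau/2.$$

Lemmas 1(5) and 3 give $|\langle\mu,\beta\rangle|\le3C_1/L_0\le1/8$. The difference $\nabla F_0(x)-x$ is a combination of edges, on which $\beta$ vanishes. Applying (6) to $k_p-\tau\nabla F_0(x)$ yields

$$\mathcal I_t(\beta)\ge\frac{(1-\delta)(1-\tau/8)^2}{1-\tau/2}\ge1+\tau/8.\qquad∎$$

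### C. Main proof of Theorem 1

**One edge per round.** Suppose the protocol succeeds. Apply Lemma 5 with $\beta=k_p$, taking $t$ to be the number of visits before the round containing $t_{p+1}$. Some upload in an earlier round must have a nonzero coefficient on $k_p$. By Lemma 4, $t_p$ lies in an earlier round than $t_{p+1}$. Hence $R\ge T$.

This gives the first term of (7). We may now assume that $b=M/T\ge1$.

**Discarding slow blocks.** Call the visits in $[t_p,t_{p+1})$ *stage $p$*. A level-$j$ block is *slow* if its stages contain more than $4b\ell_j$ visits. The blocks are nested or disjoint, so the maximal slow blocks cover at most $M/(4b)=T/4$ stages. Call the other stages *regular*.

Let $n_j(t)$ count the visits from the group of visit $t$ among the preceding $\lfloor4b\ell_j\rfloor$ visits. Suppose $t$ lies in a regular stage $p$. Let $w$ be its group's mask for the level-$j$ block containing $p$. Only visits of this group since the start of the block can increase $\mathcal I(w)$. Therefore (12) gives

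$$\mathcal I_{t-1}(w)\le\kappa^{n_j(t)}. \tag{14}$$

The weights in Lemma 3 are nonnegative. So, by Lemma 1(5), every visit $l$ of this group satisfies

$$|\mu_l[k_p]|\le(C_1/A_j)\,|\mu_l[w]|. \tag{15}$$

**Two charges for a regular stage.** Apply Lemma 5 at time $t_{p+1}-1$. With $\beta=k_p$, inequalities (12), (14) and (15) give

$$\frac\tau8\le2C_1^2\sum_{t\in\text{stage }p}W_t,\qquad W_t=\frac{\kappa^{n_0(t)}}{\omega A_0^2}. \tag{16}$$

We next construct a second test vector. For each group appearing in stage $p$, let $t$ be its last visit in that stage. Choose $j$ to minimize $\kappa^{n_j(t)}/A_j^2$, and let $w$ be the corresponding mask. Set

$$\beta[w]=-\mu_t[k_p]/\mu_t[w],$$

or zero if the denominator vanishes. By (15), this defines a test vector with $\langle\mu_t,\beta\rangle=0$.

Every earlier visit $l$ of the group has $|\langle\mu_l,\beta\rangle|\le2(C_1/A_j)|\mu_l[w]|$. Including the term $\beta[w]^2$, the group contributes at most $4C_1^2A_j^{-2}\mathcal I_{t-1}(w)$ to $\mathcal I_{t_{p+1}-1}(\beta)-1$. Groups absent from the stage contribute nothing. By (14) and Lemma 5,

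$$\frac{\tau}{32C_1^2}\le\sum_{t\in\text{stage }p}W_t',\qquad W_t'=\min\Big\{1,\ \min_j\frac{\kappa^{n_j(t)}}{A_j^2}\Big\}. \tag{17}$$

The truncation at $1$ is valid because the left side is less than $1$.

Both weights depend only on the sampling sequence. Sum (16) and (17) over the at least $3T/4$ regular stages, remove the conditioning, and apply Markov's inequality. For an absolute constant $C$,

$$\Pr(\text{success})\le Cb\,\min\Big\{\max_t\mathbb EW_t,\ \max_t\mathbb EW_t'\Big\}+o(1). \tag{18}$$

Groups have size at most three, and each round is sampled without replacement. Hence, given the device of visit $t$, any $k$ other specified visits all belong to its group with probability at most $(3/N)^k$.

**One scale.** Take $J=1$ and $\ell_0=\lceil N^{1/3}\rceil$. Expanding $\kappa^{n_0(t)}$ as a product over visits gives

$$\mathbb E\kappa^{n_0(t)}\le\Big(1+\frac{3(\kappa-1)}N\Big)^{4b\ell_0}\le\exp\Big(\frac{48b}{\omega N^{2/3}}\Big).$$

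Since $A_0\ge N^{1/3}$, the right side of (18) is below $1/2$ for large $d$ whenever $b\le c\,\omega N^{2/3}$, with $c$ small enough. For $\omega\ge1$, this already implies (7).

**All scales.** Let $\omega\le1$, and take $J=\ell_0=\lceil\log N\rceil+1$. Then $\ell_j=2^jJ$ and $A_j\ge2^j$.

For a fixed visit $t$, let $X$ be the least $j$ with $n_j(t)\ge1$, and let $X'$ be the least $j$ with $n_j(t)\ge2$. In either case use $J$ if there is none. Considering levels $X-1$ and $X'-1$, or the truncation when an index is zero, gives

$$W_t'\le4\min\{4^{-X},\ \kappa4^{-X'}\}.$$

Put $\vartheta=12bJ/N$. Union bounds over one visit and over two visits give

$$\Pr(X=i)\le\vartheta2^i,\qquad\Pr(X=i,\,X'=j)\le\vartheta^22^{i+j}\qquad(0\le i\le j\le J).$$

These bounds remain valid at index $J$ because $\vartheta2^J\ge1$. Consequently $\mathbb EW_t'\le8\vartheta$, and

$$\mathbb EW_t'\le4\vartheta^2\sum_{0\le i\le j\le J}\min\{2^{j-i},\kappa2^{i-j}\}\le16(J+1)\vartheta^2\sqrt\kappa.$$

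Since $\kappa\le3/\omega$, (18) becomes

$$\Pr(\text{success})\le C'\min\Big\{\frac{b^2J}N,\ \frac{b^3J^3}{\sqrt\omega\,N^2}\Big\}+o(1).$$

Success with probability $1/2$ therefore requires $b\ge c\max\{\sqrt{N/J},\ \omega^{1/6}N^{2/3}/J\}$.

In each case, averaging over $V$ gives a fixed hard instance. Combining the bounds and using $R=bT/m$ proves (7). Finally, $\|\nabla f_i(0)\|=O(A_{J-1})=O(N)$ for both choices of scales. ∎

## X. Proof of Theorem 2

We use the units of Section V. By smoothness, each step (8) satisfies

$$f(x_{k+1})\le f(x_k)-\|\nabla f(x_k)\|+2\|\hat g_k-\nabla f(x_k)\|+\tfrac12.$$

Suppose that every estimate has root-mean-square error at most $3$. Summing gives $\mathbb E\|\nabla f(\hat\theta)\|\le7.5$, so the failure probability is at most $1/4$. Stopping after four times a bound on the expected number of rounds adds at most $1/4$. It remains to bound the errors and the expected cost.

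At the current point $x$, write

$$\Xi=\frac1N\sum_i\mathbb E\|\nabla f_i(x)-c_i\|^2.$$

A unit step increases $\sqrt\Xi$ by at most $1$.

### A. Algorithm 1

For $a=1/(1+\omega)$, Assumption 2 gives $\mathbb E\|z-a\mathcal Q(z)\|^2\le(1-a)\|z\|^2$. Each round at a fixed point thus multiplies $\Xi$ by at most $1-am/N$. The warm-up gives $\Xi\le1$.

Over the $h$ rounds of a step, $\sqrt\Xi$ is multiplied by at most

$$\exp(-2N^{-1/3})\le1-\tfrac12N^{-1/3}.$$

Hence $\sqrt\Xi\le2N^{1/3}$ at all times after the warm-up.

Each round's estimate is conditionally unbiased, with mean squared error at most $(1+\omega)\Xi/m$. Their average has mean squared error at most $4(1+\omega)N^{2/3}/(mh)\le1$. When $\max\{\omega,1/N\}>\omega_0$, the round count is within (9).

### B. Algorithm 2

For a small enough $\omega_0$, the conditions $1/N\le\omega\le\omega_0$ ensure that $K$ exists and that every collection has $p\le1/2$.

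**Collections.** By symmetry, a $p$-collection contains each device independently with probability $p$. When $z$ devices have been collected, the next visit is new with probability at least $1-z/N$. The expected number of visits is therefore at most

$$\mathbb E\frac{NZ}{N-Z+1}\le\frac{Np}{1-p}\le2Np.$$

The expected number of rounds is at most $1+2Np/m$.

Let $I$ contain each device independently with probability $p$, and let $z_i$ be independent vectors, also independent of $I$. Then

$$\mathbb E\Big\|\frac1{pN}\sum_{i\in I}z_i-\frac1N\sum_i\mathbb Ez_i\Big\|^2\le\frac1{pN^2}\sum_i\mathbb E\|z_i\|^2. \tag{19}$$

We apply this conditionally below.

**Refreshes.** A refresh multiplies $\Xi$ by at most $3/4$, so the warm-up gives $\Xi\le1$. Since $8\sqrt{3/4}+1<8$, induction gives $\sqrt\Xi\le8K$ throughout every cycle.

The variance of an observation $g_i(x)$, averaged over devices and histories, is thus at most $64\omega K^2\le D^2$. By (19), the mean squared error of $\hat h_0$ is at most $256K^2/N\le1$.

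**Links.** A link joins points at distance at most $2^jD$. Its two collections intersect in a set with inclusion probability $p^2$. By (19), the link is conditionally unbiased, with mean squared error at most

$$\frac{(2^jD)^2+2D^2}{p^2N}\le\frac1{\log N}.$$

Each hub estimate is the sum of $\hat h_0$ and at most $\log N$ links. Their errors are martingale differences, so its mean squared error is at most $2$.

**Pairs.** We claim that the acceptance indicators are independent Bernoulli variables with parameter $q$. Independence across devices is immediate. For one device, argue by induction on $l$.

If the device was accepted earlier, it certainly belongs to $O$. Otherwise, its conditional probability of belonging to $O$ is

$$1-\frac{1-p_o}{(1-q)^l}\ge p_o-lq\ge p_o/2.$$

In both cases this conditional probability equals $\varpi$. The acceptance probability $q/(p_c\varpi)$ is therefore at most one. Given its earlier indicators, the device is accepted with probability exactly $q$. This proves the claim.

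Attach an independent quantizer seed to every device in every collection, whether or not that device is collected. The current iterate depends on $O$ only through earlier accepted sets. The current accepted set is thus independent of all the vectors

$$z_i=g_i(x)-g_i(\bar x_n),\qquad i=1,\dots,N.$$

The triangle inequality gives $N^{-1}\sum_i\mathbb E\|z_i\|^2\le9D^2$. Conditioning on these vectors and using (19), the sampling error has root mean square at most $3D/\sqrt{qN}=3/5$.

At each of the two points, the quantization error averaged over all devices has root mean square at most $D/\sqrt N\le1/5$. The total error of $\hat g$ is therefore at most $\sqrt2+3/5+2/5<3$.

**Cost.** There are $O(1)$ collections per step on average, so rounding visits up to whole rounds adds $O(1)$ rounds per step. The expected numbers of visits per step are as follows.

| Operation | Expected visits per step |
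|---|---|
| Refresh | $O(N/K)=O(\omega^{1/6}N^{2/3}+\sqrt{N\log N})$ |
| Link | $O(\sqrt{N\log N})$ for each of at most $\log N$ values of $j$ |
| Pair | $O(Np_o/D)=O(\sqrt{ND})=O(\omega^{1/6}N^{2/3})$ |

The warm-up and an incomplete last cycle add $O((N/m)\log(2+\zeta^2))$ rounds. Replacing the original $\omega$ by $\max\{\omega,1/N\}$ adds at most $O(\sqrt N)$ visits per step. Undoing the rescaling gives (9). ∎
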